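# Cycles and Non-Orthogonal Layers Determine Which Training Dynamics Are Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonally initialized deep matrix factorization can be replaced, before training starts, by a narrow one that follows the same trajectory. We determine how far this extends. We study networks whose wide layers are matrices on the edges of a graph, a class that allows skip connections, weight sharing, softmax attention and normalization. Let $\chi$ be the number of independent cycles plus the number of layers that are not orthogonal at initialization. The width needed to reproduce $T$ units of training on every data stream is bounded if $\chi=0$, linear in $T$ if $\chi=1$, and exponential in $T$ if $\chi\ge2$. The upper bounds hold for any bounded initialization and do not depend on the original width $d$. The lower bounds hold at random initialization, until the width reaches order $d$. We prove the same rates for deep factorizations and attention-only transformers with layerwise learning rates. For plain SGD on a Gaussian factorization of depth at least four, no learner with polynomial updates and $d^2/5$ real state variables can track all data streams for $O(\log^2 d)$ unit steps.

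## 1 Introduction

Wide networks are often easier to train than narrow ones, but they cost more. Yaras et al. (2024) found a setting in which the cost can be avoided. When an orthogonally initialized deep factorization is fitted to a rank-$r$ matrix, learning takes place in $2r$ directions per layer. These directions depend only on the initialization and on the row and column spaces of the target. A small network built at initialization therefore trains like the large one. The authors used this construction for matrix completion and fine-tuning, and suggested that it extends to other initializations, other losses and nonlinear models.

This leaves a general question: *for which architectures can a narrow network, chosen before the data are seen, reproduce the training of a wide one?*

We answer it for networks whose wide layers have no preferred basis. Draw a vertex for each wide hidden space and an edge for each weight matrix. The answer depends on one integer, the number $\chi$ of independent cycles plus non-orthogonal edges.

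| $\chi$ | Example | Width needed for training time $T$ | Time at which width of order $d$ is needed |
|---|---|---|---|
| $0$ | orthogonal linear chain | $\Theta(1)$ | never |
| $1$ | one Gaussian or residual inner layer | $\Theta(T)$ | $\Theta(d)$ |
| $\ge2$ | two such layers; attention-only transformers | $e^{\Theta(T)}$ | $\Theta(\log d)$ |

The first row is the phenomenon of Yaras et al.

**Contributions.**

- **Compression.** For every graph we construct subspaces at initialization that contain the weight updates up to a factorially small error. Restricting to them gives a narrow network with the same dynamics (Proposition 2.2).
- **Optimality.** For every graph, no other narrow network achieves a better growth rate (Theorem 2.1).
- **Specific models.** The lower bounds hold for deep factorizations and transformers with linear losses and arbitrarily small layerwise steps (Theorems 3.1 and 4.1). For plain SGD on the squared loss, we also rule out other parameterizations, including those with trainable subspaces (Theorem 3.2).

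The lower bounds concern compressions that must work for all data streams. One known task is much easier: width $O(T^2)$ suffices on every graph (Proposition 2.3).

**Related Works.** Invariant subspaces are known for linear chains (Yaras et al., 2023, 2024; Kwon et al., 2023) and, approximately, for smooth MLPs (Xu et al., 2026). The closest results to ours are the infinite-width limit of Chizat et al. (2022), the dynamical lottery tickets of Wang et al. (2025), and the classification of conservation laws by Yi and You (2026). Appendix A compares them and credits the techniques we borrow.

## 2 General Study: Networks on Graphs

### 2.1 Basic Setup

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite connected directed graph, with loops and parallel edges allowed. A *network* $\Theta$ of width $d$ has a copy of $\mathbb R^d$ at each vertex and a matrix $W_e\in\mathbb R^{d\times d}$ on each edge. It also has $r$ trainable vectors $p_1,\dots,p_r$, called *ports*, at prescribed vertices. Ports are the columns of thin input and output layers. We write $\|\Theta\|$ for the largest operator or Euclidean norm of these blocks.

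A walk $w$ may cross an edge backwards, in which case it uses $W_e^\top$. Let $W_w$ be the product along the walk, and fix an integer $D$. The *signals* are the vectors $W_wp_i$ with $|w|\le D$. The *moments* are
$$\mu(\Theta)=\big(\langle p_j,W_wp_i\rangle\big)_{i,j,\,|w|\le D},$$
where $w$ runs from the vertex of $p_i$ to that of $p_j$. A loss is any differentiable function of the moments.

A *run* is a finite sequence of losses $F_t$ and step sizes $\eta_t\in(0,1]$. It acts on a network of any width by
$$\Theta(t+1)=\Theta(t)-\eta_t\nabla(F_t\circ\mu)(\Theta(t)).$$
Its *duration* is $\sum_t\eta_t$. In a *layerwise* run, each block has its own step size in $[0,\eta_t]$.

Fix $B\ge1$. A run is *regular* for $\Theta(0)$ if, for all $t$, we have $\|\Theta(t)\|\le B$, and $\nabla F_t$ is bounded by $B$ and $B$-Lipschitz within distance $1/B$ of $\mu(\Theta(t))$.

The *compression width* $k^*(T,\delta)$ of $\Theta(0)$ is the least $k$ for which some width-$k$ network $\widetilde\Theta(0)$ of norm at most $B$ satisfies
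$$\|\mu(\widetilde\Theta(t))-\mu(\Theta(t))\|\le\delta$$
throughout every run that is regular for $\Theta(0)$ and has duration at most $T$. The narrow network may depend on $\Theta(0)$ in any way, but not on the run. Finally, set
$$\chi=\big(|\mathcal E|-|\mathcal V|+1\big)+\#\{e: W_e(0)\text{ is not a multiple of an orthogonal matrix}\}.$$

Throughout, $O$ denotes a Haar orthogonal matrix and $G$ a matrix with independent $N(0,1/d)$ entries. Constants $c,C>0$ may change from line to line. They depend on fixed quantities such as $\Gamma,r,D,B$, but never on $d,T,\delta$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

### 2.2 Main Theorem

**Theorem 2.1.** *Let $T\ge1$, $0<\delta\le1/2$ and $\tau=T+\log(1/\delta)$.*

*(a) For every $\Theta(0)$ of norm at most $B$, even if layerwise runs are allowed,*
$$k^*(T,\delta)\le\begin{cases}r&\chi=0,\\ C\tau&\chi=1,\\ e^{C\tau}&\chi\ge2.\end{cases}$$
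*When $\chi=0$ the compression is exact.*

*(b) Suppose that $D\ge4|\mathcal E|$, that each vertex has at least three ports, and that $B$ exceeds an absolute constant. Initialize all blocks independently, each edge as $O$ or $G$ and each port uniformly on the unit sphere. With high probability, simultaneously for all $T$ and $\delta$,*
$$k^*(T,\delta)\ge\begin{cases}c\min\{T,d\}&\chi=1,\\ c\min\{e^{cT},d\}&\chi\ge2.\end{cases}$$

We note three consequences.

- **Depth does not determine the regime.** An orthogonal tree of any depth is exactly compressible for all time. A single vertex with two orthogonal loops is in the exponential regime.
- **Width can remain necessary with few inputs and outputs.** If $\chi\ge2$, a constant fraction of the width is needed after time $O(\log d)$, although the loss sees only boundedly many numbers.
- **Time matters, and the number of steps does not.** Part (a) is uniform as the step sizes tend to zero. It allows order-one movement of the weights.

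**A sketch of analysis.** Gradients are built from signals, so training spreads outward from the ports along walks at a bounded speed. Crossing an orthogonal edge and returning produces no new direction. The number of remaining walks of length $R$ is bounded, linear or exponential in $R$, according to $\chi$.

For the converse, training for time $O(R)$ can evaluate $\langle x,A_wx\rangle$ for any word $w$ of length $R$ in certain operators $A_1,A_2$. These numbers form a matrix of rank at most $k$ in a width-$k$ network. In the wide network, many of its singular values exceed $e^{-CR}$. So some entry differs by $e^{-CR}$, and a further $O(R)$ units of training enlarge the difference to a constant. All proofs are in Appendix B.

### 2.3 Compression of Overparameterized Networks

**Constructing the narrow network.** Regard all blocks as acting on $\bigoplus_v\mathbb R^d$. Let $K=\bigoplus_vK_v$ be a subspace, with an orthonormal basis $U_v$ for each $K_v$. The *restriction* of $\Theta(0)$ to $K$ has the matrix $U_v^\top W_e(0)U_u$ on each edge $e:u\to v$, and ports $U_v^\top p_i(0)$. We pad with zeros to make the widths equal. We use the Krylov spaces
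$$K_R=\operatorname{span}\{W_w(0)p_i(0): |w|\le R,\ i\le r\}.$$
Let $Q_R$ be the projection onto $K_R^\perp$, and let $\Delta_e(t)=W_e(t)-W_e(0)$.

**Proposition 2.2.** *Consider a regular layerwise run of duration at most $T$, and put $T_\nabla=\sum_t\eta_t\|\nabla F_t(\mu(\Theta(t)))\|\le BT$. For all $n\ge1$ and all $t$, with $Q=Q_{(n-1)D}$,*
$$\|Qp_i(t)\|,\ \|Q\Delta_e(t)\|,\ \|\Delta_e(t)Q\|\ \le\ 2B\,\frac{(CT_\nabla)^n}{n!}.\tag{1}$$
*The restriction to $K_{nD}$ reproduces the moments within $e^{C(1+T)}(CT)^n/n!$, whenever this quantity is at most $1$.*

If the loss gradients are summable, as under linear convergence, then (1) gives approximately invariant subspaces for all time.

**Compression for one known task.** The exponential cost comes from choosing the subspace before the task.

**Proposition 2.3.** *Let $\Theta(t)$ be the gradient flow of a fixed loss $F\circ\mu$ on $[0,T]$, with $T\ge1$ and $\|\Theta(t)\|\le B$. Suppose $F$ is holomorphic and bounded by $B$ within complex distance $1/B$ of each $\mu(\Theta(t))$. Then for every $\delta\le1/2$, some restriction of width at most $CT(T+\log(1/\delta))$ reproduces the moments of this flow within $\delta$.*

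Small subnetworks that train like the wide network thus exist for each such task. When $\chi\ge2$, no small one works for all runs. This parallels the empirical gap between pruning after training and pruning at initialization (Frankle et al., 2021).

## 3 Application I: Deep Matrix Completion

Theorem 2.1(b) may use any function of the moments as a loss. We now restrict to losses of the predictions of a standard model.

Let $f=W_L\cdots W_1$, and suppose the observed entries arrive as a stream from a fixed block of $f$. The ports are the corresponding columns of $W_1$ and rows of $W_L$. The graph is the path with edges $W_2,\dots,W_{L-1}$. A residual layer is an ordinary layer whose initial value is shifted by $I$. So $\chi$ counts the non-orthogonal inner layers. The next result shows that Theorem 2.1(a) is sharp for this model.

**Theorem 3.1.** *Let $L\ge3$ and $W_L(0)=0$. Independently, let $W_1(0)e_1$ be uniform on the unit sphere, and let each inner layer be $\epsilon_lO$, $\epsilon_lG$, $I+\epsilon_lO$ or $I+\epsilon_lG$, with $\epsilon_l>0$ fixed. With high probability the following holds for all $T\ge1$.*

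*Take any depth-$L$ factorization of width $k$, with arbitrary weights, where*
$$k\le c\min\{T,d\}\ \text{ if }\chi=1,\qquad k\le c\min\{e^{cT},d\}\ \text{ if }\chi\ge2.$$
*Then some layerwise run of duration at most $T$ makes the two predictions of $f_{41}$ differ by at least $1/2$. Its losses are among $\pm f_{11},\dots,\pm f_{41}$, its steps can be arbitrarily small, and the wide network keeps norm at most $C$.*

**Trainable subspaces.** For matrix completion, Yaras et al. train a compressed factorization together with its outer subspaces. This raises the possibility that a different parameterization avoids the lower bound.

Consider examples $(j,y)\in\{1,2,3\}\times\mathbb R$. The wide network runs plain SGD on $\frac12(f_{1j}-y)^2$, with one fixed step size $\eta$.

A *polynomial learner* of size $q$ has a state $\xi\in\mathbb R^q$, predictions $\tilde f_j(\xi)$, and updates $\xi\mapsto\Psi_j(\xi,y)$. These maps are polynomials of degree at most a fixed $\Delta$, chosen before $\Theta(0)$ is drawn. We require that the learner stay put when its prediction is correct: $\Psi_j(\xi,\tilde f_j(\xi))=\xi$. A width-$k$ factorization with trainable outer subspaces and unequal learning rates is such a learner, with $q=2dk+Lk^2$.

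**Theorem 3.2.** *Fix $L\ge4$, $\eta>0$ and $\Delta$. Initialize the $W_l$ independently, each as $G$ or $I+G$. Take a polynomial learner of size $q\le d^2/5$. With high probability, for every initial state of the learner:*

1. *Some stream of at most $C\log d$ examples produces an error $\max_j|f_{1j}-\tilde f_j|\ge e^{-C\log^2d}$.*
2. *If $\eta\ge1$, some stream of at most $C\log^2d$ examples produces an error of at least $c$.*

*In both cases the labels are bounded by $C$, and $\|\Theta(t)-\Theta(0)\|\le1$ throughout.*

With orthogonal initialization, a network of width four reproduces the same process exactly, at every step size and for all time. Changing only the initialization therefore raises the required memory from $O(1)$ to $\Omega(d^2)$.

## 4 Application II: Transformers and Fine-tuning

Consider an attention-only transformer with a fixed vocabulary, context length, depth and number of heads. We allow softmax attention, residual connections and the normalization $x\mapsto x/\sqrt{\|x\|^2+\varepsilon}$. Its scalar constants, including $\varepsilon>0$, do not change with the width.

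The residual stream is one vertex. Each full-width head adds a query–key vertex and a value vertex, each joined to the stream by two edges. The embeddings and unembeddings are ports.

By induction over layers, each hidden state is a combination of signals whose coefficients are analytic functions of the moments. Indeed, attention scores and squared norms are inner products of such combinations. With $D$ equal to four times the depth, the logits are functions of $\mu$ that do not depend on $d$. Bounded weights confine $\mu$ to a compact set near which these functions are analytic. Cross-entropy training with bounded weights is therefore regular, for a $B$ independent of $d$.

Fine-tuning fits the same description. A frozen pretrained matrix is an edge with step size zero, LoRA factors are ports, and a full-width deep adapter is an extra path.

**Theorem 4.1.** *(a) Theorem 2.1(a) and Propositions 2.2 and 2.3 apply to these transformers, from any bounded initial or pretrained weights.*

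*(b) Suppose there are at least two layers, one full-width head per layer, at least four logits, and no normalization. Initialize the value and output matrices as independent Haar matrices, the embeddings independently and uniformly on the unit sphere, and the unembeddings at zero. Then the conclusion of Theorem 3.1 for $\chi\ge2$ holds against every width-$k$ transformer of the same architecture. Four logits of a one-token input take the place of $f_{11},\dots,f_{41}$.*

## 5 Conclusion & Future Directions

For networks on graphs, the cost of compressing at initialization is bounded, linear or exponential in the training time, and $\chi$ decides which. Two questions remain open.

**Typical data and stable training.** Our lower bounds use worst-case streams and a fixed initialization scale. They do not preclude good approximations on natural data, or for a fixed target as the initialization vanishes. Theorems 3.1 and 4.1(b) use layerwise rates, and the constant error in Theorem 3.2 uses a step size above the stability threshold. We do not know whether its constant-error conclusion holds at stable step sizes.

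**Entrywise operations.** Wide ReLU layers and Adam single out a basis, so they lie outside this framework.

## Appendix A. Related Works

**Compression.** The case $\chi=0$ is essentially the argument of Yaras et al. (2023, 2024), with trees in place of paths. Their loss also contains $\|f\|_F^2$, which is not a moment and causes a scalar decay outside the invariant subspace. Ger and Barak (2026) obtain closed equations for low-rank RNNs, which in our terms consist only of ports.

Chizat et al. (2022) identify the infinite-width limit of Gaussian linear chains. For three layers, they note that $n$ steps involve $O(n)$ coordinates, and they observe numerically that truncation errors decay exponentially. Proposition 2.2 proves a bound of this kind for every graph and initialization, uniformly in the step size.

Wang et al. (2025) compress training dynamics using permutation symmetry. Wang et al. (2026) compress the function computed by a fixed deep network.

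**Obstructions.** Yi and You (2026) also treat the data as controls. They show that small steps from a generic equal-width linear chain reach an open set of weights, which excludes exact invariant subspaces over long times. Our lower bounds allow errors and arbitrary narrow networks, and they identify the time scale. An unstable loss is used in arXiv:2612.37191 to break an infinite-width approximation after logarithmically many steps.

**Techniques.** Estimate (1) is modeled on Lieb and Robinson (1972) and on Krylov approximation (Hochbruck and Lubich, 1997). The rank argument comes from realization theory (Fliess, 1974), and the register programs from Ben-Or and Cleve (1992). Lemma B.3 uses the reductions behind the matrix models of Silverstein (1985) and Killip and Nenciu (2004). The three regimes resemble the finite, tame and wild types of quivers; see Sergeichuk (1998) for the Euclidean setting.

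## Appendix B. Proofs

### B.1 Upper bounds

We use one observation repeatedly. The gradient of a moment with respect to a port is a sum of boundedly many signals. With respect to an edge, it is a sum of boundedly many outer products of two signals.

**Lemma B.1.** *Suppose all signals stay within $\varepsilon$ of $K=\bigoplus_vK_v$ during a regular layerwise run, or gradient flow, of duration at most $T$. If $e^{C(1+T)}\varepsilon\le1$, the restriction to $K$ has moment error at most $e^{C(1+T)}\varepsilon$.*

*Proof.* Let $\Pi$ project onto $K$, and put $\bar\Theta=(\Pi W_e\Pi,\Pi p_i)$. For $\bar y\in K$,
$$\Pi W\Pi\bar y-Wy=\Pi W(\bar y-y)-(I-\Pi)Wy.$$
By induction along walks, the signals of $\bar\Theta(t)$ and $\Theta(t)$ differ by at most $C\varepsilon$. So do their moments and loss gradients.

The gradient at a network supported on $K$ is supported on $K$. Hence the restriction, embedded in $K$, is the exact trajectory from $\bar\Theta(0)$. Projecting the update of $\Theta(t)$ shows that $\bar\Theta(t)$ satisfies the same recursion up to an error $C\eta_t\varepsilon$.

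The gradient is $C$-Lipschitz within distance $c$ of $\bar\Theta(t)$. So the distance $\rho_t$ between the two satisfies $\rho_{t+1}\le(1+C\eta_t)\rho_t+C\eta_t\varepsilon$ as long as $\rho_t\le c$. This gives $\rho_t\le e^{CT}\varepsilon$, which stays below $c$ if the constant in the hypothesis is large enough. For flows, use Grönwall's inequality. ∎

**Proof of Proposition 2.2.** Set $Q_j=I$ for $j<0$. Let $\omega_j(t)$ be the maximum of all $\|Q_jp_i(t)\|$, $\|Q_j\Delta_e(t)\|$ and $\|Q_j\Delta_e(t)^\top\|$. It is nonincreasing in $j$ and at most $2B$.

Since $W_e(0)$ maps $K_{j-1}$ into $K_j$,
$$\|Q_jW_e(t)y\|\le B\|Q_{j-1}y\|+\omega_j(t)\|y\|,$$
and likewise for the transpose. Thus each signal $y$ has $\|Q_jy\|\le C\omega_{j-D}(t)$. With $s_t=\eta_t\|\nabla F_t(\mu(\Theta(t)))\|$, the form of the gradients gives
$$\omega_j(t+1)\le\omega_j(t)+Cs_t\,\omega_{j-D}(t).$$
Also $\omega_j(0)=0$ for $j\ge0$. Iterating $n$ times,
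$$\omega_{(n-1)D}(t)\le2B\,C^n\sum_{t_1<\dots<t_n}s_{t_1}\cdots s_{t_n}\le2B\frac{(CT_\nabla)^n}{n!}.$$
This is (1). All signals lie within $C\omega_{(n-1)D}$ of $K_{nD}$, so Lemma B.1 gives the second claim. ∎

**Proof of Theorem 2.1(a).** Take $n=\lceil C\tau\rceil$ and $R=nD$. The error in Proposition 2.2 is then at most $\delta$. It remains to bound the dimension of $K_R$ at each vertex. Deleting an immediate backtrack along an orthogonal edge changes $W_w(0)$ only by a scalar.

If $\chi=0$, one walk remains between any two vertices, so the dimension is at most $r$. The spaces $K_R$ stabilize, and letting $n\to\infty$ shows that the error is zero.

If $\chi=1$, there is either one cycle or one non-orthogonal edge, but not both. A remaining walk with given endpoints is determined by its winding number in the first case. In the second, it is determined by its number of crossings of that edge. The dimension is at most $r(2R+1)$.

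In general the dimension is at most $r(2|\mathcal E|+1)^R$. ∎

**Proof of Proposition 2.3.** Complexify the weights without conjugating transposes. The vector field is holomorphic, bounded and Lipschitz on a $c$-ball about each $\Theta(t)$, with constants independent of $d$. By Picard iteration, the flow extends boundedly to a complex time disc of fixed radius $\rho$ about each $t$.

By Cauchy's estimates, on $[t,t+\rho/2]$ each signal lies within $C2^{-m}$ of the span of its first $m$ Taylor coefficients at $t$. These are real vectors at the vertex of that signal. Cover $[0,T]$ by $O(T)$ such intervals, and let $K$ be spanned by all these coefficients. Apply Lemma B.1 with $m=\lceil C(T+\log(1/\delta))\rceil$. ∎

### B.2 Random layers generate many directions

For symmetric $A_1,A_2$ and a word $w=(i_1,\dots,i_m)$, write $A_w=A_{i_m}\cdots A_{i_1}$. For $R\ge1$, call $(A_1,A_2,x)$ *$(n,R)$-rich* if the matrix with columns $A_wx$, $|w|\le R$, has $n$-th singular value at least $e^{-CR}$. Rescaling $A_1$, $A_2$ or $x$ by factors in $[c,C]$ preserves richness.

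**Lemma B.2.** *Let $(A_1,A_2,x)$ be $(n,R)$-rich, and let $k<n$. For any symmetric $\tilde A_1,\tilde A_2\in\mathbb R^{k\times k}$ and any $\tilde x,\tilde x'\in\mathbb R^k$, some word with $|w|\le2R$ satisfies*
$$|\langle x,A_wx\rangle-\langle\tilde x',\tilde A_w\tilde x\rangle|\ge e^{-CR}.$$

*Proof.* The matrix $(\langle A_ux,A_vx\rangle)_{|u|,|v|\le R}$ has $n$-th singular value at least $e^{-CR}$. The matrix $(\langle\tilde A_u\tilde x',\tilde A_v\tilde x\rangle)$ has rank less than $n$. Their difference has operator norm at least $e^{-CR}$ and fewer than $2^{R+1}$ rows, so one of its entries is large. ∎

Call a symmetric matrix $A$ *spread* if $\|A\|\le C$ and
$$\|\beta_0I+\beta_1A+\beta_2A^2\|_F^2\ge cd\|\beta\|^2\quad\text{for all }\beta\in\mathbb R^3.$$

**Lemma B.3.** *Let $W$ be $\epsilon G$, $I+\epsilon G$ or $I+\epsilon O$, and let $h$ be an independent unit vector. With high probability, $\|Wh\|\ge c$, the matrix $W^\top W$ is spread, and both*
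$$(W^\top W,\,W^\top W,\,h)\quad\text{and}\quad(WW^\top,\,WW^\top,\,Wh)$$
*are $(n,2n)$-rich for all $n\le d/20$.*

*Proof.* With high probability $\|W\|\le C$. We claim that, with high probability, every monic polynomial $p$ of degree $j\le d/10$ satisfies
$$\|p(WW^\top)Wh\|\ge c^{j+1},\quad\text{and hence}\quad\|p(W^\top W)h\|\ge c^{j+1}/C.\tag{2}$$

In the Gaussian cases, start from $v_0=h$. Obtain $u_j$ by orthonormalizing $Wv_j$ against $u_0,\dots,u_{j-1}$. Obtain $v_{j+1}$ by orthonormalizing $W^\top u_j$ against $v_0,\dots,v_j$. Given the past, each new component is a fixed vector plus $\epsilon d^{-1/2}$ times a standard Gaussian vector of dimension at least $d-j-1$. So its norm is at least $\epsilon/2$ with probability $1-e^{-cd}$. The number $\langle u_j,p(WW^\top)Wh\rangle$ is the product of the first $2j+1$ of these norms.

In the Haar case, obtain $v_{i+1}$ by orthonormalizing $Ov_i$ against $v_0,\dots,v_i$. Given the past, $Ov_i$ is uniform on the sphere of a $(d-i)$-dimensional space. This space contains $\operatorname{span}(v_0,\dots,v_i)^\perp$ as a hyperplane. So the new component has norm at least $1/2$ with probability $1-e^{-cd}$. Moreover, $O^jp(WW^\top)W$ is a polynomial in $O$ of degree $2j+1$ with leading coefficient $\epsilon^{j+1}$. This proves (2).

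For either triple $(A,A,x)$, consider the columns $A^jx$ with $j<2n$. By (2) and Gram–Schmidt, the product of their singular values is at least $c^{n^2}$. It is also at most $\sigma_1^{n-1}\sigma_n^{n+1}$, and $\sigma_1\le C^n$. Hence $\sigma_n\ge e^{-Cn}$.

Finally, let $A=W^\top W$. With high probability over $W$, (2) holds for at least half of all $h$ on the sphere. Since $\|p(A)\|_F^2=d\,\mathbb E_h\|p(A)h\|^2$, the normalized Gram matrix of $I,A,A^2$ has determinant at least $c$. Its entries are bounded, so $A$ is spread. ∎

**Lemma B.4.** *Let $A$ be spread. There is $c_0>0$ with the following property. Let $Z\subset Z^+$ be subspaces with $\dim Z^+\le c_0d$, and let $Y$ be a uniform orthonormal frame of $n\le c_0d$ vectors in $Z^\perp$. Let $\Pi^+$ project onto $(Z^+)^\perp$. Then, with probability $1-Ce^{-cd}$,*
$$\sigma_{\min}\big(\Pi^+[Y,AY,A^2Y]\big)\ge c_0.$$

*Proof.* Let $\Pi$ project onto $Z^\perp$. Realize $Y$ by the QR decomposition $\Pi G=YR$, where $G=[g_1,\dots,g_n]$ is $d\times n$. Except with probability $e^{-cd}$, we have $\|R\|\le\|G\|\le3$. So it suffices to prove the bound with $\Pi G$ in place of $Y$.

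For a unit vector $(u_{ij})\in\mathbb R^{3\times n}$, put $P_j=\sum_{i=0}^2u_{ij}A^i$ and $y=\sum_j\Pi^+P_j\Pi g_j$. For small $c_0$,
$$\mathbb E\|y\|^2=\frac1d\sum_j\|\Pi^+P_j\Pi\|_F^2\ge c-C\frac{\dim Z^+}{d}\ge\frac c2.$$
The norm $\|y\|$ is $C$-Lipschitz in $G$. By Gaussian concentration, it is at least a constant with probability $1-e^{-cd}$, with constants independent of $c_0$. The map $u\mapsto y$ has norm at most $C$ when $\|G\|\le3$. A union bound over a net of size $C^{3n}$ finishes the proof, provided $c_0$ is small. ∎

**Lemma B.5.** *Let $H=M^\top M$ be a fixed spread matrix. Let $(z,S)$ be random, with $\|z\|\ge c$ and $S$ spread. Suppose its law is invariant under $(z,S)\mapsto(Pz,PSP^\top)$ for orthogonal $P$. With high probability, for all $J\ge1$ with $2^J\le cd$, both*
$$(H,\,S,\,z)\quad\text{and}\quad(MM^\top,\,MSM^\top,\,Mz)$$
*are $(2^J,4J)$-rich.*

*Proof.* We construct subspaces $Z_j$ of dimension $3(2^j-1)$ and orthonormal frames $Y_j\perp Z_j$ with $2^j$ columns. Start from $Z_0=\{0\}$ and $Y_0=z/\|z\|$. Write $Z_j'=Z_j+\operatorname{ran}Y_j$ and $E_j=[HY_j,H^2Y_j]$. We reveal $z,SE_0,SE_1,\dots$ in turn and maintain two properties, both of which hold for $j=0$.

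1. Given what was revealed before it, $\operatorname{ran}Y_j$ is uniform in $Z_j^\perp$.
2. Given $z,SE_0,\dots,SE_{j-1}$, the law of $S$ is invariant under conjugation by orthogonal maps fixing $Z_j'$ pointwise.

By property 1 and Lemma B.4 for $H$,
$$\operatorname{dist}(E_ju,Z_j')\ge c\|u\|\quad\text{for all }u.\tag{3}$$
Thus $E_j=E_j'+X_jR_j$, where $E_j'$ has columns in $Z_j'$, the frame $X_j\perp Z_j'$ is orthonormal, and $\sigma_{\min}(R_j)\ge c$. Set $Z_{j+1}=Z_j'+\operatorname{ran}X_j$.

By property 2, we may conjugate $S$ by a Haar rotation fixing $Z_j'$. Equivalently, we keep $S$ fixed and make $X_j$ uniform in $(Z_j')^\perp$. Lemma B.4 for $S$, with $Z^+=Z_j'+SZ_j'$, then gives
$$\operatorname{dist}(SE_ju,Z_{j+1})\ge\operatorname{dist}(SX_jR_ju,\;Z_{j+1}+SZ_j')\ge c\|u\|.\tag{4}$$

Let $Y_{j+1}$ be an orthonormal basis for the projection of $\operatorname{ran}SE_j$ onto $Z_{j+1}^\perp$. Conjugating $S$ by a map $P$ that fixes $Z_{j+1}$ pointwise sends $SE_j$ to $PSE_j$. This gives property 1 for $j+1$. Conditioning on $SE_j$ preserves invariance under its stabilizer, which gives property 2. Each step fails with probability at most $Ce^{-cd}$.

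By (3) and (4), every $v\in Z_{j+1}'$ can be written as $v'+E_ju+SE_ju'$, with $v'\in Z_j'$ and $\|v'\|+\|u\|+\|u'\|\le C\|v\|$. By induction, every $v\in Z_J'$ is a combination of words of length at most $2J$ in $H$ and $SH$, applied to $z$. The coefficients have $\ell_1$ norm at most $C^{J+1}\|v\|$. Taking $v\in\operatorname{ran}Y_J$ proves the first claim.

For the second, note that $(MM^\top)M=MH$ and $(MSM^\top)M=M(SH)$. Also, (3) gives $\sigma_{\min}(MY_J)\ge\sigma_{\min}(HY_J)/\|M\|\ge c$. ∎

### B.3 Proof of Theorem 2.1(b)

**Choosing the operators.** Take a maximal forest of Haar edges. Identify each vertex with the root of its tree through the orthogonal product along the tree. Given the forest matrices, the other edges remain independent Haar or Gaussian matrices.

Contracting the trees gives a connected graph with the same $\chi$, in which every Haar edge is a loop. At an endpoint of each remaining edge, form $W^\top W$. Here $W=I+O$ for a Haar loop, and $W=G$ or $G^\top$ otherwise.

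- If $\chi=1$, one edge remains. Let $A_1=A_2$ be its operator.
- If at least two edges remain, two of them share a vertex. Let $A_1,A_2$ be their operators there.
- The only other case with $\chi\ge2$ is a single Gaussian loop. Let $A_1=(G-G^\top)^\top(G-G^\top)$ and $A_2=G+G^\top$. They are independent, and they are spread with high probability by the semicircle law.

Each $A_i$ is a symmetric combination of closed walks of length at most $4|\mathcal E|$ at a root. So it is defined in a network of any width. Let $x,a,b$ be three ports at that root.

Take a narrow network of width $k\le cd$, and mark its quantities by tildes. By Lemmas B.3 and B.5, $(A_1,A_2,x)$ is $(k+1,R)$-rich, where $R\le Ck$ if $\chi=1$ and $R\le C\log(2k)$ if $\chi\ge2$. It suffices to separate the two networks in time $CR$.

**The run.** By Lemma B.2, some word $w=(i_1,\dots,i_m)$ with $m\le2R$ has
$$|\langle x,A_wx\rangle-\langle\tilde x,\tilde A_w\tilde x\rangle|\ge e^{-CR}.$$
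Use unit step sizes and the following losses.

1. The loss $\frac12\|a\|^2+\frac12\|b\|^2$ sets $a=b=0$ in both networks.
2. The loss $-\varepsilon\langle a,x\rangle$ sets $a=\varepsilon x$ and changes nothing else.
3. For $i=i_1,\dots,i_m$, the loss $\frac12\|a\|^2-\frac12\langle a,A_ia\rangle$ replaces $a$ by $A_ia$. It moves the edges by $O(\|a\|^2)$.

Both networks start with norm at most $B$. So, for $\varepsilon\le C^{-R}$, each now has
$$y:=\langle x,a\rangle=\varepsilon\langle x,A_wx\rangle+O(\varepsilon^3C^R),$$
with $A_w$ evaluated at initialization. Choosing $\varepsilon=e^{-C'R}$ with $C'$ large gives $e^{-CR}\le|y-\tilde y|\le1$ and $|\tilde y|\le1$.

4. Treat $\tilde y$ as a constant and use the loss $-(\langle x,a\rangle-\tilde y)\langle b,x\rangle$. Since $b=0$, only $b$ moves. We obtain $b=(y-\tilde y)x$ and $\tilde b=0$.
5. The loss $-\frac12\|b\|^2$ doubles $b$. Repeat it until $1\le\|b\|\le2$.

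The moments $\|b\|^2$ now differ by at least $1$. The run has duration $O(R)$. The wide weights and the relevant derivatives of the losses are bounded by absolute constants, so the run is regular. ∎

### B.4 Proofs of Theorems 3.1 and 4.1

Theorem 4.1(a) follows from the description in Section 4. On a one-token input, a transformer layer is $I+UV$, where $U$ and $V$ are its output and value matrices. The product $UV$ is Haar at initialization.

So both models have four outputs $f_i=\langle a_i,x\rangle$. The $a_i$ are rows of the last layer, and $x$ is affine in each other block $\theta$. Put $J_\theta=\partial x/\partial\theta$ and $A_\theta=J_\theta J_\theta^\top$. If $\theta$ enters $x$ through $N\theta h$, then $A_\theta=\|h\|^2NN^\top$. The next three paragraphs hold for networks of any width and with any weights.

**Moves.** The move $(\theta,i,s)$ trains only $\theta$, on the loss $-\operatorname{sign}(s)f_i$, for time $|s|$. The gradient does not depend on $\theta$. So, whatever the step sizes, the move adds $sJ_\theta^\top a_i$ to $\theta$ and $sA_\theta a_i$ to $x$. Similarly, the move $(a,i,s)$ trains only the last layer and adds $sx$ to $a_i$. Negating $s$ undoes a move.

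**Addition.** For $i\ne j$, the sequence $(\theta,i,1),(a,j,s),(\theta,i,-1),(a,j,-s)$ has the sole effect
$$a_j\leftarrow a_j+sA_\theta a_i.\tag{5}$$

**Multiplication.** Let $(U,V)$ be $(W_{L-1},W_{L-2})$, or the top pair of the transformer. Let $h$ be the input of $V$, and put $g=Vh$ and $\kappa=\|g\|^2$. Then $A_U=\kappa I$. The move $(V,i,\pm1)$ replaces $\kappa$ by
$$\kappa_\pm=\big\|g\pm\|h\|^2U^\top a_i\big\|^2.$$
Fix $i\in\{1,2\}$. For each sign, make this move, add $\pm\alpha\kappa_\pm a_3$ to $a_4$ by (5), and undo the move. The sole effect is to add $4\alpha\|h\|^2\langle Ug,a_i\rangle a_3$ to $a_4$.

In the factorization, $Ug=x$. In the transformer, perform the procedure twice: with $\alpha$ after the move $(V,3,1)$, and with $-\alpha$ after $(V,3,-1)$, undoing each of these moves. This adds $8\alpha\|h\|^4\langle UU^\top a_3,a_i\rangle a_3$.

Begin every run with $(a,3,1)$, so that $a_3=x$ in the wide network. With one more use of (5), we obtain the operation
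$$a_4\leftarrow a_4+\big(\alpha\langle v,a_i\rangle+\beta\kappa\big)a_3,\tag{6}$$
where $v$ and $\kappa$ do not depend on $a_1,a_2,a_4$. In the wide network $v=\nu x$ for a scalar $\nu$. By Lemma B.3, applied layer by layer, $\nu$, $\kappa$, $\|x\|$ and the norms of all layer inputs lie in $[c,C]$.

**Choosing the operators.** Write $x=Mz$, where $M$ is the product of the hidden layers from the top down to the highest non-orthogonal one, inclusive. The block just below $M$ has an operator $A_1$ proportional to $MM^\top$. If $\chi=1$, take $A_2=A_1$ and apply Lemma B.3.

Otherwise, let $M'$ be the product of the following layers down to the next non-orthogonal one. The block below $M'$ has an operator $A_2$ proportional to $MSM^\top$, where $S=M'M'^\top$. Both $M^\top M$ and $S$ are spread. The pair $(z,S)$ is independent of $M$. Its law is rotation invariant, because the input is rotation invariant and each layer's law is invariant under conjugation. So Lemma B.5 applies.

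In both cases $(A_1,A_2,x)$ is $(k+1,R)$-rich, with $R$ as in B.3.

**Finding a discrepancy.** Let $w=(i_1,\dots,i_m)$ with $m\le2R$, and let $s\in\{0,1\}^{m+1}$. Consider the following program. First add $\varepsilon s_0x$ to $a_1$. Then add $s_1A_{i_1}a_1$ to $a_2$, add $s_2A_{i_2}a_2$ to $a_1$, and continue alternately. With $\varepsilon=e^{-CR}$, the wide rows $a_1,a_2$ keep norm at most $1$.

Let $a_i$ be the last row written, and put $\zeta=\langle v,a_i\rangle/\kappa$. This is affine in each $s_j$. Whatever the initial rows were, its coefficient of $s_0\cdots s_m$ is $\varepsilon\langle v,A_wx\rangle/\kappa$. That coefficient is a signed sum of the $2^{m+1}$ values of $\zeta$.

Suppose $\tilde\kappa\ne0$. Lemma B.2, with $\tilde x'=\kappa\tilde v/(\nu\tilde\kappa)$, yields $w$ and $s$ such that $|\zeta-\tilde\zeta|\ge e^{-CR}$. Run that program, apply (6) with
$$\alpha=\frac1{1+|\tilde\zeta|},\qquad\beta=-\alpha\tilde\zeta,$$
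and undo the program. If $\tilde\kappa=0$, simply apply (6) with $(\alpha,\beta)=(0,1)$.

In either case the narrow network is unchanged. The wide network has $a_1=a_2=0$ and $a_4=\gamma x$, where $\gamma=\alpha\kappa(\zeta-\tilde\zeta)$ or $\gamma=\kappa$. Since $|\zeta|\le C$, we have $e^{-CR}\le|\gamma|\le C$.

**Enlarging it.** Use (5) with $\theta=U$ and $s=1/\kappa$ to add $a_4$ to $a_1$, and then $a_1$ to $a_4$. Each round at least doubles $a_4$ in the wide network. After $O(R)$ rounds, $1\le|f_4|\le C$.

Compare this run with the one that has $\alpha=\beta=0$ and is otherwise identical. The narrow network ends both runs in the same state. The wide network ends the second with $f_4=0$. So one of the two runs has error at least $1/2$.

Both runs consist of $O(R)$ operations. Each operation is a bounded number of bounded moves that starts and ends at bounded wide weights. So the duration is $O(R)$, and the wide weights stay bounded. ∎

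### B.5 Proof of Theorem 3.2

We use two published results, with absolute constants.

- **Carbery and Wright (2001).** A nonzero polynomial $P$ of degree at most $n$ in independent Gaussians satisfies $\mathbb P\big(|P|\le\alpha(\mathbb EP^2)^{1/2}\big)\le Cn\alpha^{1/n}$.
- **Warren (1968); Pollack and Roy (1993).** Any $s\ge q$ real polynomials of degree at most $n$ in $q$ variables realize at most $(Cns/q)^q$ sign patterns in $\{-,0,+\}^s$.

Write $f_j=f_{1j}=\langle a,x_j\rangle$, where $a=W_L^\top e_1$ and $x_j=W_{L-1}\cdots W_1e_j$. For a real control $g$, consider the steps
$$\Theta\mapsto\Theta+g\nabla f_j(\Theta),\qquad\xi\mapsto\Psi_j\big(\xi,\tilde f_j(\xi)+g/\eta\big).$$
For an index sequence $\mathbf j=(j_1,\dots,j_n)$, let $\phi_{\mathbf j}(\Theta,g_1,\dots,g_n)$ be the value of $f_1$ after these steps. Let $\Lambda_{\mathbf j}(\Theta)$ be its coefficient of $g_1\cdots g_n$. This is an iterated derivative of $f_1$ along the fields $\nabla f_{j_t}$. So it has integer coefficients and degree at most $L(n+1)$. Define $\tilde\phi_{\mathbf j}$ and $\tilde\Lambda_{\mathbf j}(\xi)$ in the same way.

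**Step 1: many of the $\Lambda_{\mathbf j}$ are algebraically independent.** Put $d'=d-1$. Consider the points with
$$a=0,\quad W_1e_2=0,\quad W_1e_3=e_d,\quad W_2=M_1\oplus0,\quad W_3=M_2\oplus0,$$
where $M_1,M_2$ are $d'\times d'$ and all other inner layers equal $I$.

At such a point, $\nabla f_2=\nabla f_3=0$. The only nonzero block of $\nabla f_1$ is $x=x_1\in\mathbb R^{d'}$, in the coordinate $a$. The Hessian of $f_j$ is $\begin{pmatrix}0&J_j\\J_j^\top&0\end{pmatrix}$, where $J_j$ is the Jacobian of $x_j$. With $P=M_2M_1$, on $\mathbb R^{d'}$ we have
$$A_2:=J_2J_2^\top=PP^\top,\qquad A_3:=J_3J_3^\top=PP^\top+M_2M_2^\top.$$
Steps with index $2$ or $3$ fix this point. By the chain rule, for a word $w=(i_1,\dots,i_\ell)$ in $\{2,3\}$,
$$\Lambda_{(1,i_1,i_1,\dots,i_\ell,i_\ell)}=\langle x,A_wx\rangle.\tag{7}$$
Every triple $(x,A_2,A_3)$ with $0\prec A_2\prec A_3$ arises in this way. These triples form an open set.

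Let $R=2\lceil\log_2d\rceil$. For a generic symmetric triple, the vectors $A_wx$ with $|w|\le R$ span $\mathbb R^{d'}$. One example suffices to show this. Let $x=e_1$, let $A_2$ be the adjacency matrix of the binary tree on $\{1,\dots,d'\}$ in which $v$ has parent $\lfloor v/2\rfloor$, and let $A_3=\operatorname{diag}((-1)^v)$. The children of $v$ are then obtained as $\frac12(I\pm A_3)(A_2e_v-e_{\lfloor v/2\rfloor})$, with $e_0=0$.

When these vectors span, the numbers $\langle x,A_wx\rangle$ with $|w|\le2R+1$ determine the triple up to an orthogonal change of basis. Indeed, they give the Gram matrix of a spanning set and the bilinear forms of $A_2,A_3$ on it. By the constant rank theorem, the map from triples to these numbers has generic rank at least
$$d'(d'+1)+d'-\tfrac12d'(d'-1)\ \ge\ N:=\lceil d^2/2\rceil.$$
By (7), some $N$ of the $\Lambda_{\mathbf j}$, each with $n\le4R+3$, are algebraically independent. Collect them in a map $\Lambda$, and collect the corresponding $\tilde\Lambda_{\mathbf j}$ in $\tilde\Lambda$. Put $m=L(4R+4)=\Theta(\log d)$, which bounds both $n$ and $\deg\Lambda_{\mathbf j}$.

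**Step 2: $\Lambda(\Theta(0))$ avoids small sets.** By the Jacobian criterion, some $N\times N$ minor $\mathcal J$ of the Jacobian of $\Lambda$ is a nonzero polynomial. It has integer coefficients and degree at most $mN$.

A top-degree coefficient in its Hermite expansion shows that $\mathbb E\mathcal J^2\ge d^{-mN}$. By Carbery–Wright with $\alpha=d^{-3mN}$, we have $|\mathcal J|\ge d^{-4mN}$ except with probability $CmN/d^3=o(1)$.

Condition on all but the $N$ variables of this minor. These variables have density at most $d^{N/2}$. By Bézout's theorem, each value of $\Lambda$ has at most $m^N$ nondegenerate preimages. So the change of variables formula gives, for each measurable set $E$,
$$\mathbb P\big(\Lambda(\Theta(0))\in E\big)\le o(1)+d^{5mN}\operatorname{vol}(E).\tag{8}$$

**Step 3: the learner reaches only a small set.** With high probability $\|\Theta(0)\|\le4$. Then $|\phi_{\mathbf j}|\le C$ for complex controls of modulus at most $\rho=c/m$. By Cauchy's estimate, $\|\Lambda(\Theta(0))\|_\infty\le C\rho^{-m}\le d^m$.

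Put $\gamma=d^{-12m}$. Let $E$ consist of the points of $[-d^m,d^m]^N$ within sup-distance $\gamma$ of $\tilde\Lambda(\mathbb R^q)$. The polynomials $\phi_{\mathbf j}$, $\tilde\phi_{\mathbf j}$ and $\tilde\Lambda_{\mathbf j}$ have degree at most $d^C$.

Apply the sign pattern bound to the polynomials $\tilde\Lambda_{\mathbf j}-u$, with $u\in\gamma\mathbb Z\cap[-2d^m,2d^m]$. For large $d$, the image of $\tilde\Lambda$ meets at most $d^{14mq}$ cells of this grid. Hence $\operatorname{vol}(E)\le d^{14mq}(3\gamma)^N$. Since $q\le0.4N$, the last term in (8) is at most $3^Nd^{-1.4mN}=o(1)$.

So with high probability, every initial state $\xi$ admits a $\mathbf j$ with $|\Lambda_{\mathbf j}(\Theta(0))-\tilde\Lambda_{\mathbf j}(\xi)|\ge\gamma$. Apply Bernstein's inequality $|p'(0)|\le(\deg p/\rho)\sup_{[-\rho,\rho]}|p|$ once in each control. This gives $g\in[-\rho,\rho]^n$ with
$$|\phi_{\mathbf j}(\Theta(0),g)-\tilde\phi_{\mathbf j}(\xi,g)|\ \ge\ \gamma':=\gamma(\rho d^{-C})^m\ \ge\ e^{-C\log^2d}.\tag{9}$$

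**Step 4: realizing the controls by labels.** Present the examples $\big(j_t,\ \tilde f_{j_t}+g_t/\eta\big)$, using the learner's current prediction. The learner receives exactly the controls $g_t$. The wide network receives $g_t+\eta(\tilde f_{j_t}-f_{j_t})$.

Suppose all prediction errors, including the final one, were at most $\varepsilon=\gamma'/(C'm)$. The total control would be at most $2c$. So the weights would stay near $\Theta(0)$, where the gradients are bounded and Lipschitz. The final wide prediction would then be within $Cm\varepsilon$ of $\phi_{\mathbf j}(\Theta(0),g)$. For large $C'$, this contradicts (9).

Stop at the first error that exceeds $\varepsilon$. Until then the labels are bounded and the weights move by at most a small constant. This proves part 1.

**Step 5: enlarging the error.** Let $\eta\ge1$, and let $j$ be an index whose error $u=f_j-\tilde f_j$ has $|u|>\varepsilon$. As long as $|u|$ is below a small constant $c_1$, present the example $(j,\tilde f_j)$. The learner does not move, while
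$$u\leftarrow\big(1-\eta\|\nabla f_j\|_F^2\big)u+O(u^2).$$

At initialization, each layer contributes at least $1-o(1)$ to $\|\nabla f_j\|_F^2$, by concentration of the forward and backward norms. Since $L\ge4$, we have $\|\nabla f_j\|_F^2\ge3.5$ in a fixed neighborhood of $\Theta(0)$. There, $|u|$ at least doubles at each step.

The displacements are dominated by a geometric series and sum to at most $Cc_1$. So the weights remain in this neighborhood if $c$ and $c_1$ are small. After $O(\log(1/\varepsilon))=O(\log^2d)$ steps, $|u|\ge c_1$. ∎
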